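# The Price of Double Counting in Decentralized Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that estimate their own means can gain much by pooling samples with similar peers. The message-passing algorithm B-ColME does this over a sparse graph, forwarding sums of samples up to a depth $d$. Because cycles make it count samples repeatedly, its depth has been confined to the radius within which the graph is a tree. This limits its speedup to $O(\sqrt N)$ for $N$ agents. We ask what repeated counting actually costs. On random regular graphs we determine the speedup asymptotically exactly, at all depths simultaneously. It becomes linear in $N$ at logarithmic depth, and cycles cost only an explicit constant factor, which a local reweighting removes. On grids the same algorithm collapses: if a fixed positive fraction of the agents is dissimilar, no depth yields more than a polylogarithmic speedup, even when the similar agents form a giant component.

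## 1 Introduction

A device that collects data slowly can learn faster with the help of other devices, provided it listens only to those whose data resemble its own. Online personalized mean estimation is the simplest model of this situation (Asadi et al. 2022). Each agent receives a stream of samples and must estimate its mean, without being told which other agents share it.

Galante, Neglia, and Leonardi (2025) made collaboration scalable by placing the $N$ agents on a graph of degree $r$ and letting them cut their links to dissimilar neighbors. In their algorithm B-ColME, agents relay sums of samples over the remaining links for $d$ hops. A sample that arrives along several routes is counted several times. They treat this as an error and avoid it by choosing a random regular graph and $d\approx\frac12\log_{r-1}N$. The resulting speedup is $\Omega(N^{1/2-\phi})$, where $\phi$ is small when $r$ is large.

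Repeated counting, however, creates no bias, since all the pooled samples have the same mean. It only makes the weights uneven. In this paper we ask how uneven they become: *how many collaborators does an agent effectively have once the messages go around cycles?*

The answer depends sharply on the graph. Let $p$ be the fraction of agents in the class considered.

On random regular graphs, we prove a formula for the speedup that holds uniformly over all depths. The speedup rises to $pN/\chi$ for an explicit constant $\chi$, which is at most $4/3$ for the degrees recommended by Galante et al. The unmodified algorithm therefore has a linear speedup at per-agent cost $O(r\log N)$. If each agent divides its contribution by a locally computed walk count, the speedup becomes asymptotically the size of its whole connected component.

On grids of any dimension $D\ge2$, with $p<1$ above the percolation threshold, we prove that the speedup is at most $(\ln N)^C$ at every depth. Samples from a polylogarithmic number of agents are counted so often that they carry at least half of the total weight.

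## 2 Related Work

Asadi et al. (2022) introduced the problem, and Galante et al. (2025) introduced the two graph-based algorithms, B-ColME and the consensus-based C-ColME. Later work addresses privacy (Yakimenka et al. 2024), cheaper consensus updates (Stanković 2026a), and richer tests of similarity (Stanković 2026b). We know of no guarantee for B-ColME without the tree assumption.

Consensus propagation (Moallemi and Van Roy 2006) uses similar messages and handles cycles by attenuating them. Running consensus (Braca, Marano, and Matta 2008) attains the centralized variance on a fixed connected graph as time grows. A linear speedup is thus available by other means in the long run. Our results concern unattenuated messages, and the linear speedup requires only $O(\log N)$ rounds once the links are correct. Rescaling inputs to cancel uneven weights is a known device in consensus (Olshevsky and Tsitsiklis 2009).

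The weights of B-ColME count non-backtracking walks. Bordenave, Lelarge, and Massoulié (2018) describe the leading non-backtracking eigenvalue and eigenvector of Erdős–Rényi graphs. Louvaris, Wise, and Yehuda (2024) find the leading eigenvalue of configuration models with bounded degrees at least two. From this literature we borrow the restriction to tangle-free walks and the approximation of a matrix power by a rank-one matrix. We need in addition the weights seen from one agent at every finite depth, including the transition between the tree regime and the spectral regime. Localization of the leading eigenvector has been studied by heuristic and numerical methods (Martin, Zhang, and Newman 2014; Pastor-Satorras and Castellano 2020).

The closest antecedent of our grid theorem is the polylogarithmic localization of simple random walk among random obstacles, proved by Ding and Xu (2019) after Sznitman (1998). Those results do not cover our weights, because on an irregular graph non-backtracking counts are not a function of the adjacency matrix alone in the spectral sense. We adopt Ding and Xu's idea of opening a few sites to show that the best regions stand out. The local modification in Lemma 9 and the growth estimate in Lemma 8 are designed for non-backtracking walks, and they let us treat all depths at once.

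## 3 Model and Background

Table 1 collects the main symbols.

| Symbol | Description |
|---|---|
| $\mathcal G$, $N$, $r$ | Communication graph, number of agents, degree |
| $\mathcal C_a$ | Agents with the same mean $\mu_a$ as agent $a$ |
| $H$ | Subgraph of $\mathcal G$ induced by $\mathcal C_a$ |
| $\mathcal{CC}_a$, $\mathcal{CC}_a^d$ | Component of $a$ in $H$, and its part within $d$ hops |
| $A_h(a,b)$ | Number of non-backtracking walks of length $h$ from $a$ to $b$ in $H$ |
| $w_a^d(b)$, $Z_a^d$ | Weight of $b$ in the estimate of $a$, and total weight |
| $S_a^d$ | Speedup of $a$ at depth $d$ |

*Table 1: Notation summary.*

In slot $t$, each agent $b$ draws an independent real sample $x_b^t$ from its own distribution, which has mean $\mu_b$. We fix an agent $a$ and call the agents of $\mathcal C_a$ *open*. From Section 4.1 on, every other agent is open with probability $p$, independently of the others and of $\mathcal G$. The parameters $r$ and $p$ are fixed, and "w.h.p." means with probability tending to one as $N\to\infty$.

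**1) Pruning the graph.** An agent drops a neighbor when their confidence intervals become disjoint. Galante et al. (2025, Theorem 1) give a time $\zeta_a$ such that, with probability at least $1-\delta/2$, every agent in $\mathcal{CC}_a$ retains exactly its open neighbors at all times $t>\zeta_a$. We use nothing else about this step.

**2) Passing messages.** In every slot, agent $b$ sends each retained neighbor $b'$ a table with $d$ rows:
$$M_1^{t,b\to b'}=\Big(\sum_{s\le t}x_b^s,\ t\Big),\qquad M_h^{t,b\to b'}=\sum_{b''\ne b'}M_{h-1}^{t-1,b''\to b}\quad(2\le h\le d).$$
The second sum runs over retained neighbors of $b$. Agent $a$ adds all received rows to its own pair $(\sum_{s\le t}x_a^s,t)$. Its estimate $\hat\mu_a^t$ is the ratio of the two totals. We write $\tilde\mu_a^t$ for the *oracle* estimate, obtained by running these updates on $H$ from the start.

**B-ColME's guarantee and its limitation.** When $\mathcal{CC}_a^d$ is a tree, the estimation time is divided by $|\mathcal{CC}_a^d|$ (Galante et al. 2025, Theorem 4). That theorem is silent as soon as one cycle appears.

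## 4 Message Passing over a Graph with Cycles

From now on, a *walk* is a walk in $H$ that never immediately reverses an edge. A *path* is a walk without repeated vertices. Norms are Euclidean. Define
$$w_a^d(b)=\sum_{h=0}^dA_h(a,b),\qquad Z_a^d=\sum_bw_a^d(b),\qquad S_a^d=\frac{(Z_a^d)^2}{\|w_a^d\|^2}.$$
We have $1\le S_a^d\le|\mathcal{CC}_a^d|$, with equality on the right for a tree. The following elementary result shows that $S_a^d$ is the speedup on any graph.

**Theorem 1.** [Proof in Appendix A] *Fix any graph, class assignment, and depth $d$. If all distributions have variance $\sigma^2$, then for $t>d$*
$$\Big(1-\frac dt\Big)\frac{\sigma^2}{tS_a^d}\le\mathbb E(\tilde\mu_a^t-\mu_a)^2\le\Big(1-\frac dt\Big)^{-2}\frac{\sigma^2}{tS_a^d}.$$
*If they are sub-Gaussian with parameter $\sigma^2$, then $\mathbb P(\forall t>\tau_a,\ |\hat\mu_a^t-\mu_a|<\varepsilon)\ge1-\delta$, where*
$$\tau_a=\max\Big\{\zeta_a+d,\ \frac{\tilde n}{S_a^d}+2d\Big\},\qquad\tilde n=\frac{2\sigma^2}{\varepsilon^2}\ln\frac{4}{\delta(1-e^{-\varepsilon^2/2\sigma^2})}.$$

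The first bound is two-sided, so an upper bound on $S_a^d$ is a limitation of the algorithm itself.

### 4.1 Random Regular Graphs

Let $\mathcal G$ be a uniformly random simple $r$-regular graph, with $r\ge3$ and $m:=(r-1)p>1$. Set
$$\chi=1+\frac{(r-1)(1-p)}{r(m-1)}.$$
Near $a$, the graph $H$ looks like a branching process in which the root has $\mathrm{Bin}(r,p)$ children and every other individual has $\mathrm{Bin}(r-1,p)$. Call $a$ *well connected* if $|\mathcal{CC}_a|>N^{1/5}$. The probability of this event tends to the survival probability of the process.

**Theorem 2.** [Proof in Appendix B] *W.h.p., uniformly over all depths $d\ge0$,*
$$\frac1{S_a^d}=(1+o(1))\left(\frac1{Z_a^d}+\frac{\chi}{pN}\right).\tag{1}$$
*In particular, if $d_N-\log_mN\to\infty$, then w.h.p. a well-connected agent has $S_a^d=(1+o(1))\,pN/\chi$ for all $d\ge d_N$.*

The first term in (1) is what the agent would obtain if every walk ended at a new collaborator. The second term is the entire effect of the cycles, and it does not depend on $d$. To leading order, then, increasing the depth never lowers the speedup. Moreover, $|\mathcal{CC}_a^d|\le\min\{Z_a^d,|\mathcal C_a|\}$, so at every depth
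$$S_a^d\ge(1-o(1))\frac{|\mathcal{CC}_a^d|}{1+\chi}.$$
Removing all duplicates could therefore gain only a constant factor.

Depth still has other costs: longer tables, a longer delay, and greater exposure to wrong links during pruning. Galante et al. (2025, Appendix I) report simulations in which large depths eventually hurt. Theorem 2 shows that, for large $N$, repeated counting after pruning does not cause such a loss at leading order.

### 4.2 Reweighted Algorithm: R-ColME

The factor $\chi$ arises because agents with many open agents nearby are reached by more walks. Each agent can measure this locally and compensate for it.

R-ColME adds a third column to the first $d'=\lceil\ln\ln N\rceil$ rows of the table. Its first entry is $1$ and it follows the same recursion, so that agent $b$ learns $Z_b^{d'}$. Agent $b$ then replaces its pair $(\sum_{s\le t}x_b^s,t)$ by that pair divided by $Z_b^{d'}$.

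Let $\bar S_a^d$ be defined as $S_a^d$, with weights $w_a^d(b)/Z_b^{d'}$. Theorem 1 holds for R-ColME with $\bar S_a^d$ in place of $S_a^d$ and $\zeta_a+d'$ in place of $\zeta_a$.

**Theorem 3.** [Proof in Appendix C] *In the setting of Theorem 2, w.h.p. a well-connected agent has $\bar S_a^d=(1-o(1))|\mathcal{CC}_a|$, uniformly over $d\ge7\log_mN$.*

No weighted average of the samples of $\mathcal{CC}_a$ has a speedup larger than $|\mathcal{CC}_a|$. R-ColME reaches this value without using agent identifiers or a spanning tree.

### 4.3 Choice of the Graph

One might expect the same tolerance of cycles on any graph where similar agents form a large component. This fails on grids, the natural model for sensors that talk to their geographic neighbors. Let $p_c$ be the site percolation threshold of $\mathbb Z^D$.

**Theorem 4.** [Proof in Appendix D] *Let $\mathcal G$ be the torus $(\mathbb Z/n\mathbb Z)^D$, with $D\ge2$ and $N=n^D$, and let $p_c<p<1$. There is a constant $C=C(D,p)$ with the following property. For every $\delta>0$ there is $d_0$ such that, for all $n\ge d_0$,*
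$$\mathbb P\Big(\forall d\ge d_0,\ \ S_a^d\le\big(\ln\min\{d,n\}\big)^C\Big)\ge1-\delta.$$
*In particular, $\sup_dS_a^d\le(\ln N)^C$ w.h.p.*

In this range of $p$, the component of $a$ has linear size with probability bounded away from zero. Its samples do reach $a$ when $d$ is large. But walks multiply fastest in rare regions with few dissimilar agents, and the best of those regions take over the estimate. A random regular graph with the same degree and the same $p$ gives a linear speedup, because $p_c\ge1/(2D-1)$.

## 5 Algorithms' Comparison

Table 2 compares the factors by which the algorithms reduce the mean squared error, with correct links and for large $t$.

| Algorithm | Graph | Depth | Per-agent cost | Speedup |
|---|---|---|---|---|
| B-ColME (Galante et al.) | random regular | $\approx\frac12\log_{r-1}N$ | $rd$ | $\Omega(N^{1/2-\phi})$ |
| C-ColME (Galante et al.) | any | – | $r$ | at most $\lvert\mathcal{CC}_a\rvert/2$ |
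| B-ColME [Thm. 2] | random regular | $\log_mN+\omega(1)$ | $rd$ | $pN/\chi$ |
| R-ColME [Thm. 3] | random regular | $7\log_mN$ | $rd$ | $\lvert\mathcal{CC}_a\rvert$ |
| B-ColME [Thm. 4] | grid | any | $rd$ | at most $(\ln N)^C$ |

*Table 2: Leading-order speedups for well-connected agents.*

The entry for C-ColME refers to its memory parameter $t/(t+1)$ and to the error averaged over the component. Its mixing matrix is doubly stochastic, so the average of its estimates is $t^{-1}\sum_{s\le t}\bar X_s$, where $\bar X_s$ is the pooled sample mean at time $s$. This has variance
$$\frac{\sigma^2}{|\mathcal{CC}_a|t^2}\sum_{s,s'\le t}\frac1{\max\{s,s'\}}\sim\frac{2\sigma^2}{|\mathcal{CC}_a|t},$$
and by convexity the average mean squared error is at least as large.

Galante et al. recommend $r=4/p$. Whenever $r\ge4/p$,
$$\chi-1=\frac{1-p}{rp}\cdot\frac m{m-1}\le\frac{(1-p)(4-p)}{4(3-p)}\le\frac13.$$
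Deep B-ColME then retains at least three quarters of the ideal speedup $pN$, whereas C-ColME retains at most one half.

Their experiments use $N=10^4$, $r=10$, and $p=1/2$, for which $\chi=79/70$. Replacing $Z_a^d$ in (1) by its branching-process mean gives speedups of about $520$ at their depth $d=4$, about $4100$ at $d=7$, and $4430$ in the limit. These figures evaluate the asymptotic formula and are not simulation results.

## 6 Conclusions

We determined the cost of repeated counting in B-ColME on two families of graphs. On random regular graphs it is an explicit constant that can be removed locally, so the tree condition is unnecessary and sacrifices most of the available speedup. On grids it reduces a potentially linear speedup to a polylogarithmic one.

Our results leave the pruning time unchanged, and we have not optimized the exponent in Theorem 4. It remains open which deterministic graphs satisfy (1). Expanders of large girth are natural candidates.

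## Appendix A - Proof of Theorem 1

Throughout the appendices we omit the subscript $a$ when it is clear.

Unrolling the recursion on $H$ shows that each walk of length $1\le h\le d$ from $a$ to $b$ contributes the first $t-h+1$ samples of $b$. The walk of length zero contributes the $t$ samples of $a$. Hence $\tilde\mu^t=\sum c_{b,s}x_b^s/\sum c_{b,s}$, where $0\le c_{b,s}\le w^d(b)$ for $s\le t$, and $c_{b,s}=w^d(b)$ for $s\le t-d$. Therefore
$$\frac{t-d}{t^2S^d}\le\frac{\sum c_{b,s}^2}{(\sum c_{b,s})^2}\le\frac{t}{(t-d)^2S^d},$$
which proves the first claim.

Put $\eta=\varepsilon^2/2\sigma^2$. Since $(t-d)^2/t\ge t-2d$, the sub-Gaussian tail bound gives
$$\mathbb P(|\tilde\mu^t-\mu_a|\ge\varepsilon)\le2e^{-\eta S^d(t-2d)}.$$
As $S^d\ge1$, the sum over $t>\tau_a$ is at most $2e^{-\eta\tilde n}/(1-e^{-\eta})=\delta/2$. Outside an event of probability $\delta/2$, we also have $\hat\mu^t=\tilde\mu^t$ for all $t>\zeta_a+d$. A union bound concludes the proof.

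For R-ColME, the divisors are correct after $d'$ further slots, and each $c_{b,s}$ is divided by $Z_b^{d'}$. The oracle uses these divisors from the start. The argument is otherwise the same. ∎

## Appendix B - Proof of Theorem 2

The proof has three steps.

- We estimate the expected number of tuples of walks with a given intersection pattern (Lemma 5).
- We count pairs of walks from $a$ with a common endpoint (Lemma 6). This gives (1) at logarithmic depths.
- We show that a power of the non-backtracking matrix has almost rank one (Lemma 7), so that the normalized weights barely change at larger depths.

### B.1 Preliminaries

We use the configuration model, in which $Nr$ half-edges are matched uniformly. It is simple with probability bounded away from zero, and is then a uniform simple graph, so statements that hold w.h.p. transfer. We also let $a$ be open with probability $p$. Conditioning on this event multiplies failure probabilities by at most $1/p$. The notation $\tilde O$ hides powers of $\ln N$.

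Let $k=\lfloor\frac15\log_rN\rfloor$, and let $z_h(b)$ be the number of walks of length $h$ from $b$. Write $z_h=z_h(a)$ and $W=z_k/m^k$. Note that $m^{-k}$ is polynomially small in $N$. We use three standard facts.

- **(F1)** The ball of radius $k$ about a given vertex of $\mathcal G$ is a tree with probability $1-O(r^{2k}/N)$.
- **(F2)** W.h.p. no ball of radius $k$ contains two distinct cycles (Lubetzky and Sly 2010; Bordenave 2020).
- **(F3)** In the branching process of Section 4.1, the size of generation $h$ divided by $m^h$ is bounded in $L^4$ and converges almost surely. The limit is positive almost surely on survival (Athreya and Ney 1972).

By (F1) and (F3),
$$\mathbb P(0<W<\epsilon_N)\to0\quad\text{for every sequence }\epsilon_N\to0.\tag{2}$$

The *trace* of a walk is the graph formed by its vertices and edges. Call a walk *tame* if no ball of radius $k$ in its trace contains two cycles. Paths are tame, and by (F2) all walks are tame w.h.p. In every expectation in this appendix we therefore count only tame walks.

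The *type* of a tuple of walks is its equivalence class under relabeling of vertices and half-edges. Let $F$ be the union of the traces, with $v$ vertices and $e$ edges. Set
$$\pi(F)=N^{v-e}\prod_{b\in F}\theta_{\deg_Fb},\qquad\theta_j=p\,r(r-1)\cdots(r-j+1)\,r^{-j/2}.$$
In particular, $\theta_1^2=p^2r$, $\theta_2=m$, and $\theta_3/\theta_1=(r-1)(r-2)/r$.

**Lemma 5.** *Fix $C_0$ and consider tuples of at most four tame walks, each of length at most $C_0\ln N$.*

*(i) The expected number of tuples of a given type is $(1+\tilde O(1/N))\pi(F)$.*

*(ii) For a fixed integer $j$, the expected number of tuples with $e\le e_0$ and $e-v\ge j$ is $\tilde O(m^{e_0}N^{-j})$.*

*Requiring the first walk to start at $a$ divides both quantities by $N$.*

*Proof.* A tuple of a given type is an embedding of $F$. There are $N(N-1)\cdots(N-v+1)$ choices of vertices, and $r(r-1)\cdots(r-\deg_Fb+1)$ choices of half-edges at each vertex $b$. Each embedding is present with probability $p^v/\prod_{i=1}^e(Nr-2i+1)$. This proves (i). The last sentence of the lemma follows by symmetry.

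For (ii), fix $i=e-v\ge-4$. At most eight vertices have degree below two, and $\sum_b(\deg_Fb-2)=2i$. Thus at most $2i+16$ vertices have degree above two, and $\pi(F)\le C^{i+9}m^{e_0}N^{-i}$.

Mark the vertices of degree above two and the endpoints of the walks. The marks cut $F$ into $O(i+9)$ segments, each specified by its ends and its length. There are thus $(\ln N)^{O(i+9)}$ choices for the marked graph. Each trace is a union of segments, which leaves $2^{O(i+9)}$ choices for the traces.

In a graph with at most one cycle, at most two walks of a given length join two given vertices. So a tame walk with a given trace is determined, up to $O(1)$ choices, by its length, its endpoints, and its position at every $k$-th step. Altogether there are $(\ln N)^{O(i+9)}$ types with $e-v=i$. Summing the geometric series over $i\ge j$ proves (ii). ∎

We also need the following observation.

**(★)** *Two distinct walks with the same ends have a union with $e\ge v$. If $e=v$ and $e$ exceeds both lengths, they are paths that share an initial segment, a final segment, and nothing else.*

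The first assertion holds because a walk in a tree is determined by its ends. For the second, the union has exactly one cycle. If one walk were not a path, its trace would contain that cycle. The rest of the union would consist of pendant trees, which the other walk cannot enter, so $e$ would not exceed the length of the first walk. Both walks are therefore paths. Removing their common initial and final segments leaves a unicyclic graph of minimum degree two, that is, a cycle, of which they are the two arcs.

### B.2 Logarithmic Depths

Let $Q_{h,h'}$ count the ordered pairs of distinct walks from $a$, of lengths $h$ and $h'$, with a common endpoint.

**Lemma 6.** *For each $C_0$ there is $c>0$ such that w.h.p., for all $h,h'\le C_0\ln N$:*

*(a) $z_h=\tilde O(m^h)$ and $Q_{h,h'}=\tilde O(m^{h+h'}/N)$.*

*(b) If $h\ge k$, then $z_h=(W+O(N^{-c}))m^h$.*

*(c) If $h,h'\ge3k$, then*
$$Q_{h,h'}=\big(\chi W^2+O(N^{-c})\big)\frac{m^{h+h'}}{pN}+O\big(N^{-c}m^{(h+h')/2}\big).$$

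*Proof.* We bound first or second moments. Markov's inequality and a union bound over the $O(\ln^2N)$ pairs of lengths then give the claims.

Part (a) follows from Lemma 5(ii) and (★).

*(b)* The expected number of walks of length $h$ from $a$ that are not paths is $\tilde O(m^h/N)$. Let $P_h$ count the paths. Call two paths from $a$, of lengths $h_1,h_2\ge k$, *generic* if they share an initial segment of length $i<k$ and nothing else.

Any other pair has a cycle in its union or has $e\le h_1+h_2-k$. Such pairs contribute $\tilde O(m^{h_1+h_2-k})$ to $\mathbb EP_{h_1}P_{h_2}$. For a generic pair, $\pi(F)/m^{h_1+h_2}$ does not depend on $h_1$ or $h_2$. The generic terms therefore cancel, up to the error in Lemma 5(i), and
$$\mathbb E(P_h/m^h-P_k/m^k)^2=\tilde O(m^{-k}).$$

*(c)* Put $u=m^{h+h'}/N$. A *fork* is a generic pair of paths of length $k$. A *merge* is a pair of paths from $a$, of lengths $h$ and $h'$, that share an initial segment of length $i<k$, a final segment of length $j<k$, and nothing else. Let $Y$ count forks and $X$ count merges.

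By (★), a pair counted by $Q_{h,h'}$ that is not a merge has $e>v$ or $e\le h+h'-k$. Lemma 5 gives
$$\mathbb E|Q_{h,h'}-X|=\tilde O(um^{-k}),\qquad\mathbb E|z_k^2-Y|=\tilde O(m^k).\tag{3}$$

Consider a type containing a fork whose two endpoints are leaves of $F$. Prolong this fork to a merge using only new vertices. Counting vertices by degree, we see that $\pi(F)$ is multiplied by
$$um^{-2k}\,\frac m{\theta_1^2}\quad\text{if }j=0,\qquad um^{-2k}\,m^{-j-1}\frac{\theta_3}{\theta_1}\quad\text{if }j\ge1.$$
The sum of these factors over $j<k$ is
$$\beta=\frac{um^{-2k}}{pr}\Big(r-1+(r-2)\sum_{j=1}^{k-1}m^{-j}\Big)=\frac{um^{-2k}}p\big(\chi+O(m^{-k})\big).\tag{4}$$

The variables $X^2$, $XY$, and $Y^2$ count pairs of objects, each object being a merge or a fork. Call such a pair *generic* if the two objects intersect in a tree with fewer than $k$ edges. This tree contains $a$, so it meets each path only before its $k$-th vertex after $a$. Truncating a merge after $k$ steps is therefore a bijection between generic types with a given $j$ and generic types with a fork in that position. Up to factors $1+\tilde O(1/N)$, the generic parts of $\mathbb EX^2$, $\mathbb EXY$, and $\mathbb EY^2$ are thus $\beta^2T$, $\beta T$, and $T$, for some $T=\tilde O(m^{4k})$.

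For the remaining pairs, the intersection is of one of three kinds.

- It is a tree with at least $k$ edges. Then $e-v$ has its generic value, and the bound of Lemma 5(ii) gains a factor $m^{-k}$.
- It is a disconnected forest. Then $e-v$ exceeds its generic value, and the bound gains a factor $1/N$.
- It contains a cycle. Then both objects are merges with the same cycle, so $e\le h+h'+2k$ and $e\ge v$. These pairs contribute $\tilde O(um^{2k})$.

Hence $\mathbb E(X-\beta Y)^2=\tilde O(u^2m^{-k}+um^{2k})$. Together with (3), (4), and $m^{2k}\le N^{2/5}$, this proves (c). ∎

If $z_k=0$, then $\mathcal{CC}_a$ is a tree with at most $r^k\le N^{1/5}$ vertices. In this case $S^d=Z^d=o(N)$, and (1) holds for every $d$. By (2), we may assume from now on that $W\ge1/\ln N$.

For $d\le k$, fact (F1) again gives $S^d=Z^d=o(N)$. For $k\le d\le C_0\ln N$, Lemma 6(b) gives $Z^d\ge m^d/(2\ln N)$. We expand
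$$\|w^d\|^2=Z^d+\sum_{h,h'\le d}Q_{h,h'}.$$
The terms with $\min\{h,h'\}<3k$ total $\tilde O(m^{d+3k}/N)=o(Z^d)$. By Lemma 6(b,c), the others total $(1+o(1))\chi Z'^2/(pN)+o(Z^d)$, where $Z'=\sum_{3k\le h\le d}z_h$. Finally, $(Z^d)^2-Z'^2\le Z^d\,\tilde O(m^{3k})=o(NZ^d)$. Thus
$$\|w^d\|^2=(1+o(1))\Big(Z^d+\frac{\chi(Z^d)^2}{pN}\Big),$$
which is (1), uniformly for $d\le C_0\ln N$.

### B.3 Arbitrary Depths

Let $B$ be the non-backtracking matrix of $H$. It is indexed by directed edges, and $B^L(f,f')$ counts walks of length $L+1$ with first edge $f$ and last edge $f'$. Set $L=\lceil2\log_mN\rceil$ and $\alpha=m^2/\theta_1^2$.

Let $x(f)$ be $N^{-1/2}m^{-k}$ times the number of walks of length $k$ with first edge $f$. Define $y(f)$ in the same way using the last edge. Reversing walks shows that $\|x\|=\|y\|$.

**Lemma 7.** *For some $c\in(0,1)$, w.h.p. $\|x\|=\tilde O(1)$ and $\|m^{-L}B^L-\alpha xy^\top\|\le N^{-c}$ in Frobenius norm.*

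*Proof.* Lemma 5(ii) with $j=-1$ gives $\mathbb E\|x\|^2=\tilde O(1)$. The squared Frobenius norm equals
$$\frac{T_1}{m^{2L}}-\frac{2\alpha T_2}{Nm^{L+2k}}+\frac{\alpha^2T_3}{N^2m^{4k}}.\tag{5}$$
Here $T_1$ counts pairs of long walks (of length $L+1$), $T_2$ counts one long walk with two short walks (of length $k$), and $T_3$ counts four short walks. In each tuple, two designated walks have the same first edge and two have the same last edge.

Call a tuple *generic* if its walks are paths whose only intersections are a common initial segment of length $i$ and a common final segment of length $j$, with $1\le i,j<k$. Put $\Theta=\theta_1^2\theta_3^2m^{-i-j}$. The three generic types with these values have
$$\pi(F)=\Theta m^{2L-2},\qquad\Theta N\theta_1^2m^{L+2k-4},\qquad\Theta N^2\theta_1^4m^{4k-6},$$
respectively. These cancel in (5).

Pairs of identical long walks contribute $\tilde O(Nm^{-L})=\tilde O(1/N)$ to the expectation of (5). For all other tuples, $e-v$ is at least $0$, $-1$, and $-2$ in the three cases. If equality holds and $e$ exceeds the total length minus $k$, the tuple is generic. For $T_1$ this follows from (★), and for $T_2$ and $T_3$ it holds because the union is a forest. By Lemma 5, the expectation of (5) is $\tilde O(m^{-k})$. Markov's inequality completes the proof. ∎

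Apply Lemma 6 with $C_0\ln N\ge4L$. Let the row vector $\mathbf v_h$ count the walks of length $h$ from $a$ by their last edge, so that $\mathbf v_{h+L}=\mathbf v_hB^L$. For $L\le h\le2L$,
$$\langle\mathbf v_h,x\rangle=\frac{z_{h+k-1}}{\sqrt N\,m^k}=(1+o(1))\frac{Wm^{h-1}}{\sqrt N},\qquad\|\mathbf v_h\|^2\le z_h+Q_{h,h}=\tilde O\Big(\frac{m^{2h}}N\Big).$$
These vectors therefore lie in the cone $\mathcal K=\{\mathbf v\ne0:\langle\mathbf v,x\rangle\ge N^{-c/2}\|\mathbf v\|\}$, with $c$ from Lemma 7. For $\mathbf v\in\mathcal K$, that lemma gives
$$m^{-L}\mathbf vB^L=\langle\mathbf v,x\rangle(\alpha y+\xi),\qquad\|\xi\|\le N^{-c/2}.\tag{6}$$

Take $\mathbf v=\mathbf v_L$ in (6) and pair both sides with $x$. This yields $\alpha\langle x,y\rangle=1+o(1)$. It follows that $\|y\|$ is bounded away from zero and, by (6), that $B^L$ maps $\mathcal K$ into itself. By induction, every $\mathbf v_h$ with $h\ge2L$ is a positive multiple of a vector within $O(N^{-c/2})$ of $y$.

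Now sum over the edges entering each vertex. This operation has norm at most $\sqrt r$ and sends $y$ to
$$\nu(b)=N^{-1/2}m^{-k}z_k(b),\qquad\text{with }\|y\|\le\|\nu\|=\tilde O(1).$$
Hence $\sum_{2L\le h\le d}A_h(a,\cdot)$ is a positive multiple of a vector within $O(N^{-c/2})$ of $\nu$. For $d\ge3L$ its norm is at least $z_{3L}/\sqrt N\ge m^{2L}N^{3/2}/(2\ln N)$, while the terms with $h<2L$ have norm $\tilde O(m^{2L})$. Consequently,
$$w^d=\gamma_d(\nu+\xi_d),\qquad\gamma_d>0,\quad\|\xi_d\|=O(N^{-c/2}),\qquad\text{uniformly over }d\ge3L.\tag{7}$$

The number $\sqrt{S^d/N}$ is the cosine of the angle between $w^d$ and the all-ones vector. By (7), it varies by $O(N^{-c/2})$ over $d\ge3L$. Section B.2 shows that it equals $\sqrt{p/\chi}+o(1)$ at $d=3L$. Since $Z^d\ge Z^{3L}\gg N$ in this range, (1) holds at all depths.

Finally, a well-connected agent has $z_k>0$. Then (2), Lemma 6(b), and the monotonicity of $Z^d$ give $Z^{d_N}/N\to\infty$ in probability. This proves the last assertion of Theorem 2. ∎

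## Appendix C - Proof of Theorem 3

For open $b$ define
$$\psi(b)=\frac{m^{d'+1}}{m-1}\cdot\frac{z_k(b)}{m^kZ_b^{d'}},\qquad J(b)=\mathbf 1\{z_k(b)>0\},$$
and let both vanish at other agents.

In the branching process, $z_k/m^k$ and $(m-1)Z^{d'}/m^{d'+1}$ have the same limit. By (F3), $\psi-J\to0$ almost surely. Given the first $d'$ generations, $m^{d'-k}z_k$ is a sum of $z_{d'}\le Z^{d'}$ variables bounded in $L^4$. Hence $\psi$ is bounded in $L^4$, and $\mathbb E(\psi-J)^2\to0$.

In the graph we always have $\psi(b)=O(r^k)$. By (F1), balls that are not trees add only $O(r^{4k}/N)=o(1)$ to this expectation. Markov's inequality then gives $\|\psi-J\|=o(\sqrt N)$ w.h.p.

Let $a$ be well connected and $d\ge7\log_mN\ge3L$. By (7), a positive multiple of the vector $\big(w^d(b)/Z_b^{d'}\big)_b$ lies within $O(m^{d'}N^{1/2-c/2})=o(\sqrt N)$ of $\psi$. It is therefore within $o(\sqrt N)$ of $J$. This vector vanishes outside $\mathcal{CC}_a$, and $J=1$ on $\mathcal{CC}_a$ because the component has more than $r^k$ vertices. So it is also within $o(\sqrt N)$ of the indicator of $\mathcal{CC}_a$. By Theorem 2, $|\mathcal{CC}_a|\ge S^d=\Omega(N)$, and thus $\bar S^d=(1-o(1))|\mathcal{CC}_a|$. ∎

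## Appendix D - Proof of Theorem 4

Here $r=2D$ and $q=r-1\ge3$. Constants $c,C$ depend only on $D$ and $p$ and may change from line to line. The proof again has three steps.

- If the number of walks has grown at a given average rate, it cannot have slowed down near the final depth (Lemma 8).
- A region in which walks multiply quickly can be improved noticeably by opening four sites (Lemma 9).
- Hence some nearby region beats all but polylogarithmically many others, and the remaining regions receive little weight.

### D.1 Technical Results

**Lemma 8.** *Let at most $V$ agents lie within $d$ hops of $a$, and let $\lambda\ge q-1$. If $Z^d\ge\lambda^d$, then $Z^h\le CV\lambda^{h-d}Z^d$ for all $h\le d$.*

*Proof.* Let $Y=\max_{h\le d}Z^h\lambda^{-h}$, let $h$ attain this maximum, and put $Y'=Z^d\lambda^{-d}\ge1$. We first note that
$$A_\ell(a,a)\le YY'\lambda^\ell\qquad(\ell\le2d).$$
For $\ell\le d$, this follows from $A_\ell(a,a)\le Z^\ell$. For $\ell>d$, cut the closed walk after $d$ steps and reverse the remainder, which gives $A_\ell(a,a)\le Z^dZ^{\ell-d}$.

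The quantity $\|w^h\|^2$ counts pairs of walks from $a$ of length at most $h$ with a common endpoint. Remove their longest common final segment, of length $j$. Following the first remainder and then the reversal of the second gives a closed non-backtracking walk, of some length $\ell\le2h-2j$. To recover the pair from it, we choose the cutting point in at most $2h-2j-\ell+1$ ways and the final segment in at most $2q^j$ ways. Since $\lambda\ge2$ and $q/\lambda^2\le3/4$,
$$\|w^h\|^2\le\sum_{j=0}^h2q^j\sum_{\ell=0}^{2h-2j}(2h-2j-\ell+1)\,YY'\lambda^\ell\le CYY'\lambda^{2h}.$$
By Cauchy–Schwarz, $Y^2\lambda^{2h}=(Z^h)^2\le V\|w^h\|^2$. Hence $Y\le CVY'$, which is the claim. ∎

For a finite set $U\subset\mathbb Z^D$, let $A_h^U$ count the non-backtracking walks in the subgraph induced by $U$. Let $\lambda(U)\le q$ be the spectral radius of its non-backtracking matrix, taken to be zero if there are no edges. It is nondecreasing in $U$ and equals the maximum over the components of $U$. By considering the largest entry of a Perron eigenvector, we find a site $u\in U$ with
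$$\sum_bA_h^U(u,b)\ge\lambda(U)^{h-1}\qquad\text{for all }h\ge2.\tag{8}$$

Suppose that $U$ is connected and has at least two sites. Let $A$ and $\mathrm{Deg}$ be its adjacency and degree matrices, and put
$$K(s)=sI-A+(\mathrm{Deg}-I)/s.$$
The recursions $A_2^U=A^2-\mathrm{Deg}$ and $A_{h+1}^U=AA_h^U-(\mathrm{Deg}-I)A_{h-1}^U$ for $h\ge2$ give the classical identity (Stark and Terras 1996)
$$\sum_{h\ge0}A_h^Us^{-h}=(s-1/s)K(s)^{-1},\qquad s>\max\{\lambda(U),1\}.\tag{9}$$
In this range $K(s)$ is invertible, and hence positive definite by continuity from large $s$. If $\lambda(U)>1$, then (8) shows that the series blows up as $s\downarrow\lambda(U)$. So $K(\lambda(U))$ is positive semidefinite and singular. By Perron–Frobenius, its kernel contains a positive vector.

For $s\ge q-1$ the derivative satisfies $I/4\preceq K'(s)\preceq I$. If $\max\{\lambda(U),q-1\}\le s\le q$, then $K(s+1/h)\succeq I/(4h)$, and evaluating (9) at $s+1/h$ gives
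$$A_h^U(u,b)\le Chs^h\qquad(h\ge1).\tag{10}$$

Finally, extend a function $f$ on $U$ by zero, and let $\mathcal E(f)$ be the sum of $(f(u)-f(b))^2$ over all grid edges $ub$. Expanding the quadratic form gives
$$\frac s{s-1}\langle f,K(s)f\rangle=\frac s{s-1}\sum_{ub\text{ edge in }U}(f(u)-f(b))^2+\sum_{u\in U}(r-\deg u)f(u)^2-(q-s)\|f\|^2.$$
Thus, for $s\ge2$,
$$\mathcal E(f)\le\frac s{s-1}\langle f,K(s)f\rangle+(q-s)\|f\|^2\le2\mathcal E(f).\tag{11}$$

Given a large number $\Lambda$, tile $\mathbb Z^D$ with cubes of side $\ell=\lceil\ln\Lambda\rceil$, called *cells*.

**Lemma 9.** *There is $c_1=c_1(D)>0$ such that the following holds for large $\Lambda$, with $g=\Lambda^{-c_1}$. Suppose that a finite set $U$ contains at most $\Lambda$ whole cells and that $\lambda(U)\ge q-\Lambda^{-1/D}$. Then some unit square $P$, whose four sites are within $\ell^\infty$-distance two of $U$, satisfies $\lambda(U\cup P)\ge\lambda(U)+2g$.*

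*Proof.* We may assume that $U$ is connected. Write $\lambda=\lambda(U)$ and $\eta=q-\lambda$. Let $\phi$ be a positive unit vector in the kernel of $K(\lambda)$. By (11), $\mathcal E(\phi)\le\eta\le\Lambda^{-1/D}$.

*Step 1: $\phi$ has a large entry.* Let $\Omega$ be the union of the cells contained in $U$, so that $|\Omega|\le\Lambda^2/2$. In every other cell $\phi$ vanishes somewhere. Cauchy–Schwarz along paths inside each such cell gives
$$\sum_{b\notin\Omega}\phi(b)^2\le D\ell^{D+1}\mathcal E(\phi)\le1/2.$$
Hence $\phi(u_0)\ge1/\Lambda$ for some $u_0\in\Omega$. Following a row of cells from $u_0$, we find a zero of $\phi$ within $\Lambda^2$ steps. Cauchy–Schwarz along this route gives $\eta\ge\mathcal E(\phi)\ge\Lambda^{-4}$.

*Step 2: $\phi$ is not too small at some boundary site.* The equation $K(\lambda)\phi=0$ reads
$$\sum_{u\sim b}\phi(u)=\Big(\lambda+\frac{\deg b-1}\lambda\Big)\phi(b),\qquad b\in U.$$
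The coefficient on the right is at most $r$, so the values at neighboring sites of $U$ differ by a factor of at most $r$. When $\deg b=r$, the equation gives
$$\sum_{u\sim b}(\phi(b)-\phi(u))=\frac{(\lambda-1)\eta}\lambda\,\phi(b)\ge\frac\eta2\phi(b).$$

Let $\Omega^\circ$ consist of the sites of $\Omega$ whose neighbors all lie in $\Omega$. If $u_0\in\Omega^\circ$, sum the last inequality over $\Omega^\circ$. Interior edges cancel, leaving
$$\frac\eta2\phi(u_0)\le r^2|\Omega|\max_{\Omega\setminus\Omega^\circ}\phi.$$
Whether or not $u_0\in\Omega^\circ$, some site of $\Omega\setminus\Omega^\circ$ therefore has $\phi\ge r^{-2}\Lambda^{-7}$. This site is adjacent to a cell not contained in $U$, so a grid path of length at most $D\ell+1$ leads from it out of $U$. Stopping at the first exit, we obtain neighbors $u\in U$ and $u'\notin U$ with
$$\phi(u)\ge r^{-D\ell-2}\Lambda^{-7}\ge\Lambda^{-C}.$$

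*Step 3: opening a square.* Let $P$ be a unit square containing $u'$ but not $u$. Let $\omega$ be the closed walk of length six that goes from $u$ to $u'$, around $P$, and back to $u$.

Take any sequence of closed non-backtracking walks at $u$ in $U$, each of positive length, and insert $\omega$ after each one. The result is non-backtracking, because $\omega$ begins and ends with the edge $uu'$, which is not in $U$. The uses of this edge also determine the original sequence.

Set $s=\lambda+r^{-7}\phi(u)^2\le r$ and $\Gamma=\sum_{h\ge1}A_h^U(u,u)s^{-h}$. By (9), Cauchy–Schwarz, and $K'\preceq I$,
$$1+\Gamma\ge K(s)^{-1}(u,u)\ge\frac{\phi(u)^2}{\langle\phi,K(s)\phi\rangle}\ge\frac{\phi(u)^2}{s-\lambda}=r^7.$$
Thus $\Gamma s^{-6}\ge1$, and
$$\sum_hA_h^{U\cup P}(u,u)s^{-h}\ge\sum_j(\Gamma s^{-6})^j=\infty.$$
Therefore $\lambda(U\cup P)\ge s$. Step 2 now gives the claim for a suitable $c_1$. ∎

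### D.2 Localization of the Weights

As before, we let $a$ be open with probability $p$. Write $\mathcal B_R(b)$ for the box of $\ell^\infty$-radius $R$ about $b$. We use the following result on supercritical site percolation (Penrose and Pisztora 1996).

**(F4)** For large $R$, with probability at least $1-e^{-cR}$, the box $\mathcal B_R(b)$ contains an open path of diameter at least $R$, and all open paths of diameter at least $R$ in $\mathcal B_{2R}(b)$ are connected within $\mathcal B_{2R}(b)$.

Let $\rho\le n$ be a large power of two, and put $\Lambda=\ln\rho$. We show that, with probability $1-O(\Lambda^{-2})$,
$$S^d\le\Lambda^C\quad\text{for all }d\text{ with }\rho\le\min\{d,n\}<2\rho.\tag{12}$$
The failure probabilities are summable over powers of two, so (12) implies the main claim of the theorem. Its last sentence follows because $S^d\le(2d_0+1)^D$ for $d<d_0$.

For the depths in (12), all agents within $d$ hops of $a$ lie in $\mathcal B_{2\rho}(a)$, which has at most $V=(5\rho)^D$ sites. With $g$ from Lemma 9, set
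$$R=\lceil\Lambda^2/g\rceil,\qquad\rho'=\lfloor\rho/R^{D+1}\rfloor,\qquad\beta=\Lambda^2R^{D(D+4)}\rho^{-D}.$$
Boxes of radius $O(R)$ or $\rho'$ do not wrap around the torus.

*Few sites are exceptional.* Let $\lambda_b$ be the value of $\lambda(\cdot)$ on the open sites of $\mathcal B_R(b)$. It takes finitely many values, so there is a largest $\lambda_*$ with $\mathbb P(\lambda_b\ge\lambda_*)\ge\beta$. Then $\mathbb P(\lambda_b>\lambda_*)<\beta$. By Markov's inequality, with probability at least $1-\Lambda^{-2}$, the set
$$\mathcal I=\{b\in\mathcal B_{2\rho}(a):\lambda_b>\lambda_*\}$$
has at most $\Lambda^2V\beta\le\Lambda^C$ elements.

A cube of side $\lfloor c\Lambda^{1/D}\rfloor$ is entirely open with probability at least $1/\rho\ge\beta$. The product of sines vanishing just outside it satisfies $\mathcal E(f)\le C\Lambda^{-2/D}\|f\|^2$. By (11), the matrix $K(q-\Lambda^{-1/D})$ of this cube is not positive definite. Hence
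$$q-\Lambda^{-1/D}\le\lambda_*\le q.$$

*A better region lies nearby.* The probability that $\mathcal B_R(b)$ contains more than $\Lambda$ entirely open cells is at most $\big((2R+1)^Dp^{\ell^D}\big)^\Lambda$. This is at most $\beta/2$, since $\ell^D\gg\ln R$. So with probability at least $\beta/2$, we have $\lambda_b\ge\lambda_*$ and Lemma 9 applies to the open sites of the box.

For each such configuration of $\mathcal B_{R+2}(b)$, open the square supplied by the lemma. This map is at most $CR^D$-to-one, and it reduces the probability of a configuration by at most a constant factor. Thus, with probability at least $c\beta R^{-D}$, some open component $U$ of $\mathcal B_{R+2}(b)$ has $\lambda(U)\ge\lambda_*+2g$. For some fixed site $u$ of this box, the component of $u$ has this property with probability at least $c\beta R^{-2D}$.

That event is increasing. So is the event that an open path joins $u$ to the boundary of $\mathcal B_R(u)$, whose probability is bounded below because $p>p_c$. By the Harris inequality, both occur with probability at least $c\beta R^{-2D}$. They depend only on $\mathcal B_{3R}(b)$.

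There are at least $c(\rho/R^{D+2})^D$ disjoint boxes of radius $3R$ in $\mathcal B_{\rho'}(a)$. By independence and the choice of $\beta$, with probability at least $1-e^{-c\Lambda^2}$ both events occur in one of them. Let $u$ and $U$ be the resulting site and component.

*Walks from $a$ grow quickly.* Since $R\ge\Lambda^2$, the event in (F4) holds at every site of $\mathcal B_{2\rho}(a)$ with probability $1-O(\Lambda^{-2})$. None of the events so far depends on $d$, and the rest of the argument is deterministic.

If $\mathcal{CC}_a\subset\mathcal B_R(a)$, then (12) is immediate. Otherwise, apply (F4) at each site of a shortest grid path from $a$ to $u$. The long open paths in consecutive boxes are connected, so $a$ is joined to $U$ within a set of at most $CR^D\rho'$ sites. Every site of $U$ is therefore within $T\le Cgd/\Lambda^2$ hops of $a$ in $H$.

Take a shortest open path from $a$ to the site of $U$ given by (8). Prefix this path to each walk of length $d-T$ from that site, and cancel any backtracking. This map is injective, since prefixing the reversed path and cancelling undoes it. Hence
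$$Z^d\ge(\lambda_*+2g)^{d-T-1}\ge(\lambda_*+g)^d.$$
Lemma 8 thus applies with $\lambda=\lambda_*+g$.

*Other sites receive little weight.* Let $b\in\mathcal B_{2\rho}(a)\setminus\mathcal I$. The last $R$ steps of any walk ending at $b$ stay in $\mathcal B_R(b)$, and $\lambda_b\le\lambda_*$. By (10) and Lemma 8,
$$w^d(b)\le Z^R+CR\lambda_*^RZ^{d-R}\le CV\Big(\lambda^{R-d}+R(\lambda_*/\lambda)^R\Big)Z^d\le\frac{Z^d}{2V}.$$
The last step uses $\lambda^{R-d}\le2^{-\rho/2}$, $(\lambda_*/\lambda)^R\le e^{-c\Lambda^2}$, and $V\le Ce^{D\Lambda}$.

The sites of $\mathcal I$ therefore carry at least half of the total weight. By Cauchy–Schwarz, $\|w^d\|^2\ge(Z^d)^2/(4|\mathcal I|)$. So $S^d\le4|\mathcal I|\le\Lambda^C$, which proves (12). ∎
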